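# Optimal scaling of rotation-invariant learners in Gaussian linear regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Solvable models of scaling laws usually fix the algorithm to be ridge regression. We ask how small the error can be made by any algorithm with no preferred basis in input space. This class contains fully connected networks trained by gradient descent from Gaussian initialization, whether or not they learn features. For Gaussian inputs, a linear teacher and Gaussian label noise, we give one explicit formula for the optimal generalization error, taken in the worst case over teachers dominated mode by mode by a given one. It holds for every covariance spectrum, teacher, noise level and sample size, up to universal constant factors in the error and in the sample size. A thresholding algorithm that knows only the noise level attains it, up to a logarithmic factor and an additive error equal to the cost of fitting one parameter. For power-law data with fixed noise and sparse teachers, we obtain three scaling regimes. In one of them the optimal exponent is new: it beats every method that is linear in the labels, but falls short of the exponent for a known eigenbasis. The main tool is a finite-size deterministic equivalence for determinants at complex values of the renormalized ridge.

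## 1. Introduction

Much of the theory of neural scaling laws is the theory of ridge regression. Atanasov, Zavatone-Veth and Pehlevan (2024) organized it around one fact: sampling noise in a covariance matrix replaces the ridge $\lambda$ by a renormalized ridge $\kappa$, computed from an $S$-transform. They left open what happens to learning curves when a network learns its features, since its weights are then no longer free of the data.

One property does survive feature learning. Suppose that the first layer of a network is dense and has i.i.d. Gaussian initial weights, and that it is trained by (stochastic) gradient descent, with or without momentum and weight decay. Rotating all inputs by the same orthogonal matrix then leaves the law of its predictions unchanged (Ng, 2004). This holds at every width, depth and learning rate. It is therefore natural to ask for the best learning curve compatible with this symmetry.

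We find this curve from three principles.

1. **Leakage.** An invariant learner must locate the eigenvectors of the covariance from the data. Given $P$ samples, a mode of variance $\eta_k$ leaks a fraction of order $\eta_l^2/[P(\eta_k-\eta_l)^2]$ of its signal into a mode of variance $\eta_l$.
2. **Fit or lose.** The learner must either fit mode $l$, at the cost of one degree of freedom, or lose the signal that leaked into it. A Cramér–Rao bound on the rotation group shows that nonlinearity does not avoid this choice.
3. **Complex renormalization.** The renormalized ridge $\kappa=-\eta_k+i\Gamma$ selects a window of width $\Gamma$ around mode $k$. A union of such windows achieves the tradeoff, for any spectrum.

### 1.1 Review of Earlier Work

Dimension-free risk formulas are known for ridge regression (Cheng and Montanari, 2024), random features (Defilippis, Loureiro and Misiakiewicz, 2024) and analytic spectral filters (Cheng, 2026). Lecoiu, Mukherjee and Sur (2026) and Lu, Goodhill and Hu (2026) optimize over spectral filters in proportional asymptotics. These results concern specified families of estimators. The same is true of solvable models of feature learning, which find better exponents in training time (Bordelon, Atanasov and Pehlevan, 2025) or, for weak feature learning, changes only in prefactors (Dong, Huang and Guillen, 2026).

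Lower bounds from rotation invariance appear in Ng (2004), Dicker (2016) and Warmuth et al. (2024). They rely mainly on inputs with a symmetric distribution. Anisotropic inputs reveal their eigenbasis in part, and the problem is to determine how much. For principal component analysis, Wahl (2022) proved lower bounds by information inequalities on the rotation group, and we use that idea in §3.3. Upper bounds for principal subspaces, under conditions on eigenvalue gaps, are given by Reiß and Wahl (2020).

Thresholding in the sample eigenbasis was studied by Silin and Fan (2022). The use of boxes of signals, and the gap between linear and nonlinear estimators for sparse signals, go back to Donoho, Liu and MacGibbon (1990). Controlling a spectrum through its characteristic polynomial is an idea we take from Marcus, Spielman and Srivastava (2015) and Bordenave, Chafaï and García-Zelada (2022).

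### 1.2 Overview and Contributions

Let the inputs have covariance $\Sigma=\operatorname{diag}(\eta_1\ge\dots\ge\eta_N>0)$, with $N$ finite but arbitrary. Let the teacher be $\bar w$, write $\theta_k=\sqrt{\eta_k}\,\bar w_k$, and let the noise variance be $\sigma^2$. For a set $A$ of modes, define the **leakage** of mode $k$ out of $A$ by

$$\ell_A(k)=\sum_{l\notin A}\frac{\eta_l^2}{(\eta_k-\eta_l)^2}\in[0,\infty].$$

It is infinite if $k\notin A$. For $p>0$, define

$$\boxed{\ \mathcal E(p)=\min_{|A|\le p}\left[\frac{\sigma^2|A|}{p}+\sum_k\theta_k^2\,\min\Big(1,\frac{\ell_A(k)}{p}\Big)\right].\ }\tag{1}$$

Our main result, Theorem 3, concerns Gaussian inputs and Gaussian noise. It states that the best error of an invariant learner, in the worst case over teachers with $|\theta_k'|\le|\theta_k|$, lies between $\mathcal E(CP)/C$ and $C\,\mathcal E(P/C)$. The constant $C$ is universal. To our knowledge, no such characterization was available for general spectra and teachers.

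In §2 we state the random matrix results. In §3 we prove the main theorem and give an algorithm that needs no knowledge of $\Sigma$ or $\bar w$. In §4 we derive scaling laws. The results of §2 are proved in the appendices.

Throughout, $C$, $c$ and the constants in $\lesssim$ and $O(\cdot)$ are universal, except where we specialize to power laws. We set $\eta_l=0$ for $l>N$.

## 2. Random Matrix Theory of Empirical Gram Matrices

### 2.1 Motivation: Modes as Vectors of Samples

Write $n$ Gaussian inputs as the rows of $Z\Sigma^{1/2}$. The columns $z_1,\dots,z_N\in\mathbb R^n$ of $Z$ are independent standard Gaussian vectors, and $z_k$ lists the values of mode $k$ on the sample. An invariant learner sees the inputs only through the Gram matrix

$$K=\frac1n\sum_l\eta_l\,z_lz_l^\top .$$

The noiseless labels are $\sum_k\theta_kz_k$. We therefore need to know which of the $z_k$ can be found from $K$.

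We will use one standard estimate, a consequence of Bernstein's inequality and a net argument (see Bartlett et al., 2020). For weights $a_l\ge0$ and $t\ge1$, with probability at least $1-2e^{-tn}$,

$$\Big\|\sum_la_l(z_lz_l^\top-I)\Big\|\le Ct\Big(\sqrt{n\textstyle\sum_la_l^2}+n\max_la_l\Big).\tag{2}$$

### 2.2 Deterministic Equivalence at Complex Ridge

For complex $\kappa\notin\{0,-\eta_1,\dots,-\eta_N\}$, put

$$b_l=\frac{\eta_l}{\eta_l+\kappa},\qquad\lambda(\kappa)=\kappa\Big(1-\frac1n\sum_lb_l\Big),\qquad\gamma(\kappa)=\frac1n\sum_l|b_l|^2 .$$

For positive $\kappa$, these are the bare ridge and the variance fraction $\gamma$ of Atanasov et al. (2024). The same $\gamma$ controls the finite-size error of the renormalization.

**Theorem 1.** *For all $n$ and $\Sigma$, and every such $\kappa$ with $\gamma(\kappa)\le1/30$,*

$$R(\kappa):=\frac{\det\big(K+\lambda(\kappa)\big)}{\kappa^n\prod_l(1+\eta_l/\kappa)\,e^{-b_l}}\qquad\text{satisfies}\qquad\mathbb E\,|R(\kappa)-1|^2\le C\gamma(\kappa).$$

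The proof is in Appendix A.

### 2.3 Application: Recovering a Set of Modes

The quantity $\ell_A(k)/n$ is $\gamma(-\eta_k)$, computed from the modes outside $A$. It is also what first-order perturbation theory predicts for the fraction of $z_k$ missed by the eigenvectors associated with $A$. The next theorem shows that this prediction can always be achieved, if one keeps a constant factor more eigenvectors.

By a **spectral projection** we mean the projection onto a sum of eigenspaces of $K$, selected by looking only at the eigenvalues of $K$. The selection rule may depend on $A$ and the $\eta_l$. We write $\Pi^\perp=I-\Pi$.

**Theorem 2.** *Let $n$ exceed a universal constant, and let $|A|\le n/8$.*

*(a) There is a spectral projection $\Pi$, always of rank at most $C|A|$, such that*

$$\mathbb E\|\Pi^\perp z_k\|^2\le C\min\{n,\ell_A(k)\}\quad\text{for every }k.\tag{3}$$

*(b) The projection $\Pi_0$ onto the top $\min(4\lfloor n/8\rfloor,N)$ eigenvectors also satisfies (3).*

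No gap condition is needed, and $A$ need not be an interval. The proof is in Appendix B.

## 3. Rotation-Invariant Learners

### 3.1 Setup and Motivation

We observe $P$ independent pairs

$$x_\mu\sim\mathcal N(0,\Sigma),\qquad y_\mu=\bar w\cdot x_\mu+\epsilon_\mu,\qquad\epsilon_\mu\sim\mathcal N(0,\sigma^2),$$

with noise independent of the inputs, and collect them in $X$ and $y$. A **learner** is any measurable, possibly randomized, prediction $f(X,y,x)$ at an independent test input $x\sim\mathcal N(0,\Sigma)$. It may be nonlinear in all three arguments. Its generalization error is

$$E_g=\mathbb E\,(f-\bar w\cdot x)^2.$$

The learner is **invariant** if the law of $f(XO^\top,y,Ox)$ is the same for all orthogonal $O$. Averaging over internal randomness cannot increase $E_g$. In lower bounds we may therefore take $f$ deterministic, with $f(XO^\top,y,Ox)=f(X,y,x)$.

The **box** of $\theta$ is the set of teachers $\theta'$ with $|\theta_k'|\le|\theta_k|$ for all $k$. Define

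$$E^*(P)=\inf_{f\ \text{invariant}}\ \sup_{\theta'\in\text{box}}E_g,\qquad E_{\rm basis}=\sum_k\min(\theta_k^2,\sigma^2/P).$$

The infimum includes learners tuned to the numbers $\eta_k$, $|\theta_k|$ and $\sigma$. The second quantity is the classical benchmark for a known eigenbasis.

**Theorem 3.** *There is a universal constant $C$ such that the following hold in this model, for all $N$, $P$, $\Sigma$, $\bar w$ and $\sigma\ge0$.*

*(a) Some invariant learner has $E_g\le C\,\mathcal E(P/C)$ throughout the box.*

*(b) Every invariant learner satisfies $\mathcal E(CP)\le C\,E_g+E_{\rm basis}$ at the teacher $\bar w$ itself.*

*(c) The optimal error obeys*

$$\boxed{\ C^{-1}\mathcal E(CP)\le E^*(P)\le C\,\mathcal E(P/C).\ }$$

The box rules out a learner that is told the exact size of each well-resolved coefficient and has only signs to learn. By (b), it is not needed when $\mathcal E(CP)\ge2E_{\rm basis}$.

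The theorem also constrains algorithms that are not invariant, such as networks trained by Adam. Any learner becomes invariant if its inputs are first rotated at random. The lower bounds therefore apply to its error averaged over orientations of the problem.

### 3.2 Derivation of the Upper Bound

Put $n=P+1$, and form $K$ from the training inputs together with the test input, which has index $n$. Let $\Pi$ be a spectral projection, and let $H=\Pi^\perp$ have rank $D\ge n/2$. We predict the label that brings the full label vector closest to the range of $\Pi$:

$$f_\Pi=-\frac1{H_{nn}}\sum_{\mu\le P}H_{n\mu}\,y_\mu.$$

Write $\bar y=Z\theta$. Since $\sum_{\mu\le P}H_{n\mu}^2=H_{nn}(1-H_{nn})$, averaging over the noise gives

$$E_g=\mathbb E\,\frac{(H\bar y)_n^2}{H_{nn}^2}+\sigma^2\,\mathbb E\,\frac{1-H_{nn}}{H_{nn}}.$$

The law of $Z$ is invariant under rotations of $\mathbb R^n$. We may thus replace the $n$th coordinate vector by an independent uniform unit vector $v$. Given $Z$, the direction of $Hv$ is uniform in the range of $H$ and independent of its length, and $\mathbb E_v\|Hv\|^{-2}=(n-2)/(D-2)$. Hence

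$$E_g=\mathbb E\left[\frac{(n-2)\,\|H\bar y\|^2}{D(D-2)}+\sigma^2\,\frac{\operatorname{rank}\Pi}{D-2}\right].\tag{4}$$

Changing the sign of one $z_k$ does not change $K$, so

$$\mathbb E\|H\bar y\|^2=\sum_k\theta_k^2\,\mathbb E\|Hz_k\|^2.\tag{5}$$

Let $A$ attain $\mathcal E(P/C)$. If $A$ is empty, predict zero. Otherwise $P\ge C$, and for $C$ large Theorem 2(a) gives a projection of rank at most $n/2$. Equations (3)–(5) prove Theorem 3(a). The bound covers the whole box because (5) is increasing in each $\theta_k^2$. ∎

### 3.3 Derivation of the Lower Bound

We prove two bounds, one due to label noise and one that holds even without noise. Write $\xi=\Sigma^{-1/2}x$ for the whitened test input, so that the target is $\theta\cdot\xi$. We may assume $E_g<\infty$.

#### 3.3.1 The Cost of Noise

Let $\mathcal E_0(P)$ be the minimum in (1) at $p=P$, taken without the constraint on $|A|$.

**Lemma 1.** *Every invariant learner satisfies $\mathcal E_0(P)\le44E_g+E_{\rm basis}$.*

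*Proof.* If $\sigma=0$ then $\mathcal E_0=0$, so let $\sigma>0$. Set

$$m_k=\mathbb E[f\xi_k],\qquad A_0=\{k:\theta_k^2>\sigma^2/P\},\qquad B=\{k\in A_0:|m_k-\theta_k|\le|\theta_k|/2\}.$$

Bessel's inequality gives

$$\sum_{k\in A_0\setminus B}\theta_k^2\le4E_g.\tag{6}$$

Fix $l\notin A_0$, and put

$$\Delta_k=\frac{\eta_k-\eta_l}{\eta_l},\qquad\Theta_l=\sum_{k\in B}\frac{\theta_k^2}{\Delta_k^2}\in[0,\infty].$$

If $B$ is nonempty, choose $(c_k)_{k\in B}$ with

$$c_k\theta_k\ge0,\qquad\sum_kc_k\theta_k=1,\qquad\sum_kc_k^2\Delta_k^2=1/\Theta_l.$$

For this take $c_k\propto\theta_k/\Delta_k^2$, or use a single $k$ with $\Delta_k=0$ if there is one. Now rotate all inputs by $e^{t\Omega}$, keeping the labels fixed, where

$$\Omega=\sum_{k\in B}c_k\sqrt{\eta_k/\eta_l}\,\big(e_le_k^\top-e_ke_l^\top\big).$$

This gives a smooth family of nondegenerate Gaussian laws. At $t=0$, the score of the test input is $x^\top\Sigma^{-1}\Omega x=\xi_l\sum_kc_k\Delta_k\xi_k$. The score $S_l$ of the training set has mean zero and variance

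$$\mathbb ES_l^2=P\Big(\frac1{\Theta_l}+\frac{\|\Sigma^{1/2}\Omega\bar w\|^2}{\sigma^2}\Big).$$

Since $\theta_l^2\le\sigma^2/P<\theta_k^2$ for $k\in B$,

$$\|\Sigma^{1/2}\Omega\bar w\|^2=1+\theta_l^2\sum_kc_k^2(1+\Delta_k)^2\le3+\frac{2\sigma^2}{P\,\Theta_l}.$$

By invariance, $\mathbb E_t[f\,x_l]=\mathbb E_0[f\,(e^{t\Omega}x)_l]$. We differentiate at $t=0$. This is legitimate because $f\in L^2$ and the likelihood ratio is differentiable in $L^4$. Dividing by $\sqrt{\eta_l}$, we get

$$\mathbb E\Big[f\,\xi_l\Big(S_l+\xi_l\sum_kc_k\Delta_k\xi_k\Big)\Big]=\sum_kc_k(1+\Delta_k)\,m_k.$$

Equivalently, the function $\psi_l=\xi_lS_l+(\xi_l^2-1)\sum_kc_k\Delta_k\xi_k$ satisfies

$$\mathbb E[f\psi_l]=\sum_kc_km_k\ge\frac12.$$

Moreover $\mathbb E\psi_l^2=\mathbb ES_l^2+2/\Theta_l\le5P(\Theta_l^{-1}+\sigma^{-2})$.

The test input is independent of the training set. Hence the $\psi_l$ with $l\notin A_0$ are orthogonal to one another and to $\theta\cdot\xi$. Bessel's inequality yields

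$$\frac1P\sum_{l\notin A_0}\min(\sigma^2,\Theta_l)\le40E_g,\tag{7}$$

which holds trivially if $B$ is empty.

Take $A=A_0\cup\{l\notin A_0:\Theta_l>\sigma^2\}$. The left side of (7) equals

$$\frac{\sigma^2|A\setminus A_0|}{P}+\sum_{k\in B}\theta_k^2\,\frac{\ell_A(k)}P.$$

Adding (6) and the identity $\sigma^2|A_0|/P+\sum_{k\notin A_0}\theta_k^2=E_{\rm basis}$ proves the lemma. ∎

#### 3.3.2 The Cost of Finite Rank

For an integer $m\ge1$, define

$$T_m^2=\frac1m\sum_{l>m}\eta_l^2,\qquad\mathcal S(m)=\sum_k\theta_k^2\min\big(1,T_m^2/\eta_k^2\big).$$

Note that $\eta_{2m}\le T_m$. If $A$ consists of the top $2m$ modes and $\eta_k\ge2T_m$, then $\ell_A(k)\le4mT_m^2/\eta_k^2$. Therefore

$$\mathcal E(2m)\le\sigma^2+4\,\mathcal S(m).\tag{8}$$

**Lemma 2.** *If $m=C_0P$ for a large universal integer $C_0$, every invariant learner satisfies $\mathcal S(m)\lesssim E_g$.*

*Proof.* Write $T=T_m$ and assume $T>0$. In this proof $X=Z\Sigma^{1/2}$ contains only the $P$ training inputs.

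Condition on the training set. If $Xx=Xx'$ and $\|x\|=\|x'\|$, a reflection exchanges $x$ and $x'$ and fixes the training inputs. Thus $f$ depends on the test input only through $Z\Sigma\xi$ and $Q=\xi^\top\Sigma\xi$.

*Step 1: a shift that the learner cannot detect.* Let $u$ satisfy

$$Z\Sigma u=0,\qquad\|u\|^2+\|\Sigma u\|^2/T^2\le1.\tag{9}$$

The shift $\xi\to\xi+u/4$ changes the law of $\xi$ by at most $1/8$ in total variation. It fixes $Z\Sigma\xi$ and adds $t=\theta\cdot u/4$ to the target. It adds to $Q$ the quantity $h=u^\top\Sigma\xi/2+u^\top\Sigma u/16$, and $\mathbb E|h|\le3T/4$.

We show that $h$ is hidden by the fluctuations of $Q$. Condition on the $P+2$ linear forms $Z\Sigma\xi$, $\theta\cdot\xi$ and $u^\top\Sigma\xi$. Then $h$ is constant. Up to an additive constant, $Q=\sum_j\mu_j(g_j+\nu_j)^2$, where the $g_j$ are independent standard Gaussians and $\mu_1\ge\mu_2\ge\cdots$. Interlacing gives $\mu_j\ge\eta_{j+P+2}$.

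A noncentral chi-squared law is a convolution of the central one with another law. Gamma laws are self-decomposable, so $\mu g^2$ has $\mu'g^2$ as a convolution factor whenever $\mu'\le\mu$. Pairing consecutive terms, we see that $Q$ has the convolution factor $\sum_j\mu_{2j}\chi_2^2$, with independent summands.

This sum of exponentials is log-concave, and its variance is $4\sum_j\mu_{2j}^2\ge2mT^2\ge4T^2$. A log-concave density is unimodal and bounded by the inverse of its standard deviation. So shifting $Q$ by $h$ costs at most $|h|/2T$ in total variation, and at most $3/8$ on average.

It follows that the error $e=f-\theta\cdot\xi$ and its translate $e-t$ have laws within total variation $1/2$. The events $|e|<|t|/2$ and $|e-t|<|t|/2$ are disjoint, so the first has probability at most $3/4$. Hence the conditional mean square error is at least $(\theta\cdot u)^2/256$.

*Step 2: the best shift.* Put

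$$a_l=\frac{\eta_l^2}{\eta_l^2+T^2},\qquad\tilde\theta_l=\theta_l\sqrt{1-a_l}.$$

The maximum of $(\theta\cdot u)^2$ under (9) is $\tilde\theta^\top J\tilde\theta$, where $J$ projects onto the kernel of $Z\operatorname{diag}(\sqrt{a_l})$. By sign symmetry, $\mathbb EJ$ is diagonal.

We have $\sum_la_l\ge m/2$. Indeed, if $\eta_m\ge T$ this follows from the terms $l\le m$, and otherwise from the terms $l>m$. Since $a_l\le1$, (2) shows that for $C_0$ large,

$$W_k:=\sum_{l\ne k}a_lz_lz_l^\top\succeq PI$$

with probability at least $3/4$. Also $\|z_k\|^2\le4P$ with probability at least $3/4$. On both events,

$$J_{kk}=\big(1+a_k\,z_k^\top W_k^{-1}z_k\big)^{-1}\ge1/5.$$

Thus $\mathbb E\,\tilde\theta^\top J\tilde\theta\ge\|\tilde\theta\|^2/10\ge\mathcal S(m)/20$. ∎

#### 3.3.3 Combining the Bounds

Take $m=C_0P$, and let $A$ attain $\mathcal E_0(P)$. If $|A|\le P$, then $\mathcal E(2m)\le\mathcal E_0(P)$. Otherwise $\sigma^2\le\mathcal E_0(P)$, and we use (8). In both cases

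$$\mathcal E(2m)\le\mathcal E_0(P)+4\,\mathcal S(m),$$

so Lemmas 1 and 2 give Theorem 3(b).

For (c), consider teachers $\theta_k'=\pm t_k$ with independent uniform signs and $0\le t_k\le\sigma/\sqrt P$. Flipping one sign changes the law of the training set by at most $2$ in relative entropy. We apply Assouad's lemma (Tsybakov, 2009, §2.7.2) to the estimates $\mathbb E_x[f\xi_k]$ of $\theta_k'$. With Bessel's inequality, it shows that every learner, invariant or not, has

$$\mathbb E_{\rm signs}\,E_g\gtrsim\sum_kt_k^2.\tag{10}$$

The choice $t_k=\min(|\theta_k|,\sigma/\sqrt P)$ gives $E_{\rm basis}\lesssim E^*(P)$. With (a) and (b), this proves (c). ∎

### 3.4 Learning the Features from the Labels

The learner of §3.2 uses the spectrum and the sizes of the teacher's coefficients. The following one uses only $\sigma$. Let $u_1,\dots,u_m$ be the top eigenvectors of $K$, spanning the range of $\Pi_0$. Put $\tau=16\sigma\sqrt{\log n}$ and $\operatorname{soft}(t)=\operatorname{sign}(t)(|t|-\tau)_+$.

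1. Complete the label vector to $y^0=(y_1,\dots,y_P,f_{\Pi_0})$.
2. Output the $n$th coordinate of $\sum_{i\le m}\operatorname{soft}(u_i\cdot y^0)\,u_i$.

This learner is invariant, and takes one eigendecomposition per test input.

**Theorem 4.** *In the model of §3.1, if $P$ exceeds a universal constant, this learner satisfies*

$$E_g\le C\log P\cdot\mathcal E(P/8)+C\sigma^2/P$$

*for all $N$, $\Sigma$ and $\bar w$ simultaneously.*

*Proof.* Extend $y=\bar y+\epsilon$ to $\mathbb R^n$ by including a noisy test label, and put $H=\Pi_0^\perp$. As in §3.2, replace the $n$th coordinate vector by an independent uniform $v$. Then $y^0=y+ev$, where

$$e=e_1+e_2,\qquad e_1=-\frac{v^\top H\bar y}{\|Hv\|^2},\qquad e_2=-\frac{v^\top H\epsilon}{\|Hv\|^2}.$$

Write $v_i=u_i\cdot v$ and $\hat y=\sum_i\operatorname{soft}(u_i\cdot y)u_i$. The prediction error is

$$v\cdot(\hat y-\bar y)+\sum_iv_i\big[\operatorname{soft}(u_i\cdot y+ev_i)-\operatorname{soft}(u_i\cdot y)\big].\tag{11}$$

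We bound the mean square of each term by a constant times

$$V=\frac1n\,\mathbb E\Big[\|H\bar y\|^2+\sum_{i\le m}\min\big((u_i\cdot\bar y)^2,\tau^2\big)+\sigma^2\Big].$$

The first term has mean square $\mathbb E\|\hat y-\bar y\|^2/n$. Soft thresholding of $\mathcal N(\mu,\sigma^2)$ has risk at most $\min(\mu^2,\sigma^2+\tau^2)+\sigma^2e^{-\tau^2/2\sigma^2}$ (Donoho and Johnstone, 1994). So this term contributes $O(V)$.

For the second term, let $I=\{i\le m:|u_i\cdot y|>\tau/2\}$. Thresholding is 1-Lipschitz, and indices outside $I$ contribute only if $|e|>\tau/2$. The absolute value of this term is therefore at most

$$|e|\,\mathbf 1_{|e|>\tau/2}+|e|\sum_{i\in I}v_i^2\le3|e_1|+2|e_2|\,\mathbf 1_{|e_2|>\tau/4}+|e_2|\sum_{i\in I}v_i^2.$$

By (4), $\mathbb Ee_1^2\lesssim V$. Given $Z$, $v$ and $\Pi_0\epsilon$, the variable $e_2$ is centered Gaussian with variance $\sigma^2/\|Hv\|^2$. The variable $\|Hv\|^{-2}$ has bounded second moment, and exceeds $4$ with probability $O(e^{-cn})$. So the middle term has mean square $O(\sigma^2/n)$. The last has mean square at most

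$$\sigma^2\,\mathbb E\sum_{i\in I}\frac{v_i^2}{\|Hv\|^2}=\frac{\sigma^2\,\mathbb E|I|}{n-m-2}\lesssim V,$$

since $i\in I$ requires $|u_i\cdot\bar y|>\tau/4$ or $|u_i\cdot\epsilon|>\tau/4$.

Finally, every spectral projection $\Pi$ satisfies

$$\sum_{i\le m}\min\big((u_i\cdot\bar y)^2,\tau^2\big)\le\tau^2\operatorname{rank}\Pi+\|\Pi^\perp\bar y\|^2.$$

Apply (5) and both parts of Theorem 2, with $A$ attaining $\mathcal E(P/8)$. ∎

## 4. Scaling Laws in $P$

Now let $\eta_k=k^{-\alpha}$, with capacity exponent $\alpha>1$. Constants may depend on the exponents. The basic estimate is

$$\frac{\eta_l^2}{(\eta_k-\eta_l)^2}\asymp\begin{cases}k^2/(k-l)^2,&l\le2k,\\(k/l)^{2\alpha},&l>2k.\end{cases}\tag{12}$$

In particular, if $A$ contains every mode within distance $j$ of $k$, where $1\le j\le2k$, then $\ell_A(k)\lesssim k^2/j$.

### 4.1 Example: A Single Mode

Let the teacher consist of one mode $k\le N/2$, of amplitude $0<\theta\le\sigma$. Keeping a window of $j$ modes costs about $(\sigma^2j+\theta^2k^2/j)/P$. Optimizing over $j$ gives

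$$\mathcal E(P)\asymp\min\Big(\theta^2,\frac{\sigma^2+\sigma\theta k}{P}\Big).$$

The mode becomes learnable at $P\asymp\sigma^2/\theta^2+k\sigma/\theta$. Keeping all modes up to $k$ would instead require $P\asymp k\sigma^2/\theta^2$.

### 4.2 Characterization of the Scaling Regimes

Let $r>0$ be the source exponent and $s\in[0,1]$ a **sparsity exponent**. Call $\{k:q\le k<2q\}$ a *shell* when $q$ is a power of two. Let $\mathcal T$ be the class of teachers that have, in each shell, at most $q^s$ nonzero coefficients, each with $\theta_k^2\le q^{-2\alpha r-s}$. Each shell then carries power at most $q^{-2\alpha r}$, whatever the value of $s$. The case $s=1$ is the usual source condition. Define

$$d=\begin{cases}1,&\alpha r\le s/2&\text{(no gain from sparsity)},\\1+s/2-\alpha r,&s/2<\alpha r<1-s/2&\text{(leakage dominated)},\\s,&\alpha r\ge1-s/2&\text{(basis resolved)}.\end{cases}$$

**Theorem 5.** *Fix $\alpha>1$, $r>0$, $s\in[0,1]$ and $\sigma>0$. Let $P$ be large and $N\ge P$. In the model of §3.1, with constants depending on $\alpha,r,s,\sigma$:*

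*(a) Every invariant learner has $\sup_{\mathcal T}E_g\gtrsim P^{-2\alpha r/(2\alpha r+d)}$.*

*(b) The learner of §3.4 has $\sup_{\mathcal T}E_g\lesssim P^{-2\alpha r/(2\alpha r+d)}\log^2P$.*

*(c) Every learner that is linear in the labels, invariant or not, has $\sup_{\mathcal T}E_g\gtrsim P^{-2\alpha r/(2\alpha r+1)}$.*

Part (c) covers kernel and random feature ridge regression with hyperparameters fixed in advance. As an example, take $s=0$ and $\alpha r=1/2$. Such methods achieve at best $P^{-1/2}$ over the class. Up to logarithms, the best invariant learner achieves $P^{-2/3}$, while $E_{\rm basis}$ decays as $P^{-1}$.

*Proof.* Put $\beta=\alpha r$ and $q_*=P^{1/(2\beta+d)}$. In all three regimes $2\beta+d>1$, so $q_*=o(P)$.

(a) Choose one shell with $q\asymp q_*$. Inside it, take $\lfloor q^s\rfloor$ disjoint intervals of length $L=\lfloor q^{1-s}\rfloor$. At the first index of each, place a coefficient with $\theta^2=q^{-2\beta-s}$. The box of this teacher lies in $\mathcal T$.

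Consider one interval, with first index $k$, and suppose that $A$ contains $j$ of its modes. We bound its contribution to (1) at $p=CP$.

- If $j=0$, it contributes $\theta^2$.
- If $j\ge L/2$, it contributes at least a constant times $L/P$.
- Otherwise, at least $j$ of its first $2j$ modes lie outside $A$, so $\ell_A(k)\gtrsim q^2/j$ by (12). Since $j+\theta^2q^2/j\ge\max(1,\theta q)$, it contributes at least a constant times $\min\{\theta^2,\max(1,\theta q)/P\}$.

By the definition of $d$, we have $\min\{L,\max(1,\theta q)\}\asymp q^{d-s}$. Summing over intervals gives $\mathcal E(CP)\gtrsim\min(q^{-2\beta},q^d/P)$. Apply Theorem 3(c).

(b) Suppose first that $d<1$, so that $d\ge1+s/2-\beta$. In each shell with $q\le q_*$, put into $A$ all modes within $q^{d-s}$ of a nonzero coefficient. This shell costs at most a constant times

$$\big(q^d+q^{-2\beta}q^{2-d+s}\big)/P\le2q^d/P.$$

If $d=1$, take $A=\{l\le4q_*\}$ instead. Then $|A|\lesssim q_*$, and $\ell_A(k)\lesssim k$ in each shell with $q\le q_*$.

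In both cases $|A|=o(P)$, and the remaining shells carry total power $O(q_*^{-2\beta})$. Thus $\mathcal E(P/8)\lesssim q_*^{-2\beta}\log P$. Apply Theorem 4.

(c) For a learner linear in the labels, $E_g$ is quadratic in $\theta$. Its average over a centered random teacher depends only on that teacher's covariance. In one shell with $q\asymp P^{1/(2\beta+1)}$, draw a teacher from $\mathcal T$ with a uniformly random support of size $\lfloor q^s\rfloor$, random signs, and squared amplitude $cq^{-2\beta-s}$. It has the same covariance as a teacher $\pm t_k$ that fills the shell, with $t_k^2\asymp1/P$. For $c$ small, $t_k\le\sigma/\sqrt P$, so (10) gives an average error of order at least $q/P$. ∎

### 4.3 The Noiseless Limit

When $\sigma=0$, Lemma 2, (8) and Theorem 3(a) bound the optimal error on both sides by constant multiples of $\mathcal S(m)$, at values $m\asymp P$. If $N/P$ is large enough, then

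$$\mathcal S(m)\asymp\sum_k\theta_k^2\min\{1,(k/P)^{2\alpha}\}.$$

Up to constants, this depends only on the power in each shell. If that power is of order $q^{-2\alpha r}$ with $r\ne1$, we obtain the ridgeless scaling $P^{-2\alpha\min(r,1)}$ of Atanasov et al. (2024). The gain from sparsity in Theorem 5 therefore requires label noise.

## 5. Conclusion

For Gaussian linear regression, the best learning curve available without a preferred basis is given, up to universal constants, by the tradeoff (1) between degrees of freedom and leakage. The renormalized ridge remains the tool for finding it, once it is allowed to be complex.

The source and capacity exponents do not determine the optimal scaling law under fixed noise. Teacher classes with the same power in every shell can have different optimal exponents, and the better exponents require a learner that is nonlinear in the labels.

Our constants are not sharp, and the learning results assume Gaussian inputs and a linear teacher. The lower bounds apply to trained networks, but the upper bounds use explicit spectral procedures. Whether gradient descent on a fully connected network reaches the leakage-dominated exponent remains open.

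## Appendix A. Derivation of the Determinant Equivalence

We prove Theorem 1. Write $(n)_j=n!/(n-j)!$. For $n\times n$ matrices, define the symmetric multilinear form

$$\mathcal D(B_1,\dots,B_j)=\partial_{t_1}\cdots\partial_{t_j}\det\Big(I+\sum_at_aB_a\Big)\Big|_{t=0}=\sum_{i_1,\dots,i_j\ \text{distinct}}\ \sum_{\pi\in S_j}\operatorname{sgn}\pi\prod_a(B_a)_{i_ai_{\pi(a)}}.$$

Appending an argument $I$ multiplies it by $n-j$.

For a set $S$ of $j\le n$ modes, let $D_S=\mathcal D\big((z_lz_l^\top-I)_{l\in S}\big)$, with $D_\emptyset=1$. The arguments are independent and centered, so the $D_S$ are orthogonal in $L^2$. The form has $j!\,(n)_j$ distinct monomials, with coefficients $\pm1$. The covariance operator of each argument has norm at most $2$, because $\operatorname{Var}(z^\top Bz)\le2\|B\|_F^2$. Hence

$$\mathbb ED_S^2\le2^j\,j!\,(n)_j.\tag{13}$$

Each $z_lz_l^\top$ has rank one, so the determinant is affine in each $\eta_l$:

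$$\det(K+\lambda)=\sum_{|U|\le n}\lambda^{n-|U|}\,\mathcal D\big((z_lz_l^\top)_{l\in U}\big)\prod_{l\in U}\frac{\eta_l}n.$$

Substitute $z_lz_l^\top=I+(z_lz_l^\top-I)$ and collect terms. Writing $[t^n]$ for the coefficient of $t^n$,

$$\det(K+\lambda)=\sum_{|S|\le n}D_S\,(n-|S|)!\ [t^n]\ e^{\lambda t}\prod_{l\in S}\frac{\eta_lt}n\prod_{l\notin S}\Big(1+\frac{\eta_lt}n\Big).$$

We extract this coefficient on the circle $t=(n/\kappa)e^{i\varphi}$. With $\delta=e^{i\varphi}-1$ and $\lambda=\lambda(\kappa)$,

$$1+\frac{\eta_lt}n=\Big(1+\frac{\eta_l}\kappa\Big)(1+b_l\delta),\qquad\frac{\eta_lt}n=\Big(1+\frac{\eta_l}\kappa\Big)b_le^{i\varphi},\qquad\lambda t=\Big(n-\sum_lb_l\Big)(1+\delta).$$

This gives the exact expansion

$$R=\sum_{|S|\le n}\frac{D_S\,I_S}{(n)_{|S|}}\prod_{l\in S}b_l,$$

$$I_S=\frac{n!\,e^n}{n^n}\int_{-\pi}^{\pi}\frac{d\varphi}{2\pi}\ e^{n(\delta-i\varphi)}\prod_{l\notin S}(1+b_l\delta)e^{-b_l\delta}\prod_{l\in S}e^{i\varphi-b_l\delta}.$$

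For complex $u$, we have $|(1+u)e^{-u}|\le e^{|u|^2/2}$ and $|e^{-u}|\le e^{(1+|u|^2)/2}$. Also $\operatorname{Re}\delta=-|\delta|^2/2$. The integrand is thus at most

$$e^{|S|/2}\,e^{-n(1-\gamma)|\delta|^2/2}$$

in modulus. Since $|\delta|\ge2|\varphi|/\pi$ and $n!\,e^n/n^n\le e\sqrt n$, we get $|I_S|\le Ce^{|S|/2}$. This holds for any complex numbers $b_l$ with $\frac1n\sum_l|b_l|^2\le1/2$.

Replace $b_l$ by $wb_l$ in $I_\emptyset$. The result is entire in $w$, equals $1$ at $w=0$, and is bounded by $C$ for $|w|^2\le1/(2\gamma)$. The Schwarz lemma gives $|I_\emptyset-1|^2\lesssim\gamma$.

For the remaining terms, use orthogonality, (13), the bound $(n)_j\ge(n/e)^j$, and

$$\sum_{|S|=j}\ \prod_{l\in S}|b_l|^2\le\frac{(n\gamma)^j}{j!}.$$

Together these give $\mathbb E|R-I_\emptyset|^2\lesssim\sum_{j\ge1}(2e^2\gamma)^j\lesssim\gamma$. ∎

## Appendix B. Recovering Modes from the Spectrum

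We prove Theorem 2. Modes with very small leakage are captured by the top eigenvectors, and the others by spectral windows.

### B.1 The Top Eigenvectors

**Lemma 3.** *There is a universal $c_1\in(0,1)$ with the following property. Let $n$ exceed a universal constant, and let $a\ge1$ be an integer with $|A|\le a\le n/8$. Let $\Pi$ project onto the top $\min(4a,N)$ eigenvectors of $K$. If $\ell_A(k)\le c_1a$, then $\mathbb E\|\Pi^\perp z_k\|^2\lesssim\ell_A(k)$.*

*Proof.* If $N\le4a$ then $\Pi^\perp z_k=0$, so assume $N>4a$. Since $|\eta_k-\eta_l|\le\max(\eta_k,\eta_l)$,

$$\ell_A(k)\ge\sum_{l>a}\min(1,\eta_l^2/\eta_k^2).$$

This forces $\eta_{2a}<\eta_k$. With $T=T_{2a}$ as in §3.3.2, we then have

$$2aT^2\le\eta_k^2\,\ell_A(k)\le c_1a\,\eta_k^2.\tag{14}$$

As $\eta_{4a}\le T<\eta_k$, we have $k<4a$. Define

$$\mu=\frac1n\sum_{l>4a}\eta_l,\qquad E=\frac1n\sum_{l>4a}\eta_l(z_lz_l^\top-I).$$

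By (2), $\|E\|\le CtT$ with probability at least $1-2e^{-tn}$, for all $t\ge1$. A direct computation gives $\mathbb EE^2\preceq(4aT^2/n)I$. The matrix $K-\mu-E$ is positive semidefinite of rank $4a$, so Weyl's inequality gives $\|\Pi^\perp(K-\mu)\|\le\|E\|$.

Let $u$ be the component of $z_k$ orthogonal to the other $z_l$ with $l\le4a$, and put $\rho=\eta_k\|u\|^2/n$. Then $(K-\mu)u=\rho z_k+Eu$. Applying $\Pi^\perp$ gives

$$\rho\|\Pi^\perp z_k\|\le\|E\|\big(\|\Pi^\perp z_k\|+\|z_k-u\|\big)+\|Eu\|,$$

and hence

$$\frac\rho2\|\Pi^\perp z_k\|\le\|E\|\,\|z_k\|\,\mathbf 1_{\|E\|>\rho/2}+\|E\|\,\|z_k-u\|+\|Eu\|.$$

The variables $\|u\|^2$ and $\|z_k-u\|^2$ are independent and chi-squared, with $n-4a+1\ge n/2$ and $4a-1$ degrees of freedom. The matrix $E$ is independent of $(z_k,u)$. By (14), for $c_1$ small the indicator is nonzero with probability $O(e^{-cn})$. For $n$ large, $n/\|u\|^2$ has bounded eighth moment.

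Divide by $\rho$, square and take expectations, using Hölder's inequality on the first term. This gives

$$\mathbb E\|\Pi^\perp z_k\|^2\lesssim(ne^{-cn}+a)\,T^2/\eta_k^2\lesssim\ell_A(k).\qquad∎$$

Taking $a=\lfloor n/8\rfloor$ proves Theorem 2(b), since for $\ell_A(k)>c_1a$ the bound $\mathbb E\|z_k\|^2=n$ suffices.

### B.2 One Spectral Window

Define the smoothed count of modes

$$M(\zeta,\Gamma)=\sum_l\frac{\eta_l^2}{\zeta^2}\,\frac{\Gamma^4}{\big((\eta_l-\zeta)^2+\Gamma^2\big)^2}.$$

**Lemma 4.** *Let $\zeta$ be an eigenvalue of $\Sigma$, let $0<\Gamma\le\zeta/100$, and put $\kappa=-\zeta+i\Gamma$. Suppose $\gamma=\gamma(\kappa)\le1/120$. Then there is a spectral projection $\Pi$ of rank at most $CM(\zeta,\Gamma)$ such that*

$$\mathbb E\|\Pi^\perp z_k\|^2\lesssim n\gamma\qquad\text{whenever }|\eta_k-\zeta|\le2\Gamma.$$

*Proof.* Write $M=M(\zeta,\Gamma)$, $\lambda=\lambda(\kappa)$, $G=(K+\lambda)^{-1}$ and $\tilde\gamma=\frac1n\sum_lb_l^2$. The mode with eigenvalue $\zeta$ gives

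$$M\ge1,\qquad n\gamma\ge\zeta^2/\Gamma^2.\tag{15}$$

Direct computation gives $\operatorname{Im}\lambda=\Gamma(1-\gamma)$ and

$$\frac{d\lambda}{d\kappa}=1-\tilde\gamma,\qquad\frac{d\log R}{d\kappa}=(1-\tilde\gamma)\Big(\operatorname{Tr}G-\frac n\kappa\Big).\tag{16}$$

*Step 1: traces.* On the disc of radius $\Gamma/2$ about $\kappa$, the function $R$ is analytic and $\gamma(\cdot)\le4\gamma$. By Theorem 1 and Cauchy's formula, the supremum of $|R-1|^2$ on the disc of radius $\Gamma/4$ has mean $O(\gamma)$. So there is an event $\mathcal G$, of probability at least $1-C\gamma$, on which $|\log R|\le1$ on that disc.

On $\mathcal G$, Cauchy's estimates and (16) give

$$\operatorname{Tr}G=\frac n\kappa+O(\Gamma^{-1}),\qquad\operatorname{Tr}G^2=\frac n{\kappa^2(1-\tilde\gamma)}+O(\Gamma^{-2}).$$

The first of these implies

$$\|G\|_F^2=-\frac{\operatorname{Im}\operatorname{Tr}G}{\operatorname{Im}\lambda}=\frac n{|\kappa|^2(1-\gamma)}+O(\Gamma^{-2}).\tag{17}$$

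*Step 2: counting eigenvalues.* Take the window $|t+\operatorname{Re}\lambda|\le5\Gamma$. On it,

$$h(t):=\operatorname{Im}\frac\kappa{t+\lambda}=\frac{\zeta\operatorname{Im}\lambda+\Gamma(t+\operatorname{Re}\lambda)}{|t+\lambda|^2}\ge\frac\zeta{60\,\Gamma}.$$

On $\mathcal G$ we have

$$2\operatorname{Tr}h(K)^2=|\kappa|^2\|G\|_F^2-\operatorname{Re}\big(\kappa^2\operatorname{Tr}G^2\big)=n\,\frac{(\gamma-\operatorname{Re}\tilde\gamma)(1-\operatorname{Re}\tilde\gamma)+(\operatorname{Im}\tilde\gamma)^2}{(1-\gamma)\,|1-\tilde\gamma|^2}+O\Big(\frac{\zeta^2}{\Gamma^2}\Big).$$

Put $\nu=\frac1n\sum_l(\operatorname{Im}b_l)^2=M\zeta^2/(n\Gamma^2)$. Then $\gamma-\operatorname{Re}\tilde\gamma=2\nu$, and $(\operatorname{Im}\tilde\gamma)^2\le4\gamma\nu$ by Cauchy–Schwarz. Hence $\operatorname{Tr}h(K)^2\lesssim M\zeta^2/\Gamma^2$, and on $\mathcal G$ the window contains at most $C_1M$ eigenvalues.

Let $\Pi$ project onto the eigenvectors in the window if there are at most $C_1M$ of them, and let $\Pi=0$ otherwise.

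*Step 3: capturing $z_k$.* Define

$$G_k=\Big(K-\frac{\eta_k}nz_kz_k^\top+\lambda\Big)^{-1},\qquad u=\kappa G_kz_k,\qquad\varepsilon=\frac{z_k^\top u}n-1.$$

Then $(K+\lambda)u=(\eta_k+\kappa+\eta_k\varepsilon)z_k$, so

$$\big[I-(\eta_k+\kappa)G\big]z_k=(z_k-u)+\eta_k\varepsilon\,Gz_k.$$

Since $|\eta_k+\kappa|\le\sqrt5\,\Gamma$, the operator in brackets has modulus at least $1/2$ on every eigenvector outside the window. On $\mathcal G$, therefore,

$$\|\Pi^\perp z_k\|^2\lesssim\|z_k-u\|^2+\frac{\zeta^2}{\Gamma^2}\,|\varepsilon|^2\,\|z_k\|^2.\tag{18}$$

A rank-one perturbation changes $\operatorname{Tr}G$ by at most $1/\operatorname{Im}\lambda$. So $\mathcal G$ is contained in an event $\{|\operatorname{Tr}G_k-n/\kappa|\le C/\Gamma\}$, which is independent of $z_k$. On that event (17) holds for $G_k$. Averaging over $z_k$ and using (15),

$$\mathbb E_{z_k}\|z_k-u\|^2=\|I-\kappa G_k\|_F^2=\frac{n\gamma}{1-\gamma}+O\Big(\frac{\zeta^2}{\Gamma^2}\Big)\lesssim n\gamma.$$

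On the same event, $\varepsilon$ is a quadratic polynomial in $z_k$ with mean $O(\zeta/n\Gamma)=O(n^{-1/2})$ and variance $O(1/n)$. Its fourth moment is thus $O(n^{-2})$. The second term of (18) has mean $O(\zeta^2/\Gamma^2)=O(n\gamma)$.

Finally, since $\|z_k\|^2$ has mean $n$ and variance $2n$,

$$\mathbb E\big[\|z_k\|^2\mathbf 1_{\mathcal G^c}\big]\le n\Pr(\mathcal G^c)+\sqrt{2n\Pr(\mathcal G^c)}\lesssim n\gamma.\qquad∎$$

### B.3 Choosing the Windows

We now prove Theorem 2(a). If $A$ is empty, take $\Pi=0$. Otherwise let $a=|A|$, and let $c_2$ be a small universal constant. Lemma 3 handles the modes with $\ell_A(k)\le c_1a$, using at most $4a$ eigenvectors. For modes with $\ell_A(k)>c_2n$, (3) is trivial. It remains to treat the modes with

$$c_1a<\ell_A(k)\le c_2n.\tag{19}$$

Fix such a $k$, and put $\zeta=\eta_k$ and $\bar\Gamma=\zeta/100$. Define

$$a(\Gamma)=\#\{l\in A:|\eta_l-\zeta|\le\Gamma\},\qquad g(\Gamma)=n\gamma(-\zeta+i\Gamma).$$

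Then $g'(\Gamma)=-2\zeta^2M(\zeta,\Gamma)/\Gamma^3$.

Since $\ell_A(k)$ is finite, all modes with eigenvalue $\zeta$ lie in $A$. Hence $M(\zeta,\Gamma)\to a(0)\ge1$ as $\Gamma\to0$. As $M$ is continuous and $a(\cdot)$ is nondecreasing, there is a largest $\Gamma_k\in(0,\bar\Gamma]$ with

$$M(\zeta,\Gamma_k)\le4\,a(\Gamma_k).\tag{20}$$

We bound $g(\Gamma_k)$. The modes outside $A$ contribute at most $\ell_A(k)$. Those in $A$ with $|\eta_l-\zeta|>\bar\Gamma$ contribute $O(a)$. Each remaining mode contributes at most $2\zeta^2/\max(|\eta_l-\zeta|,\Gamma_k)^2$. By the maximality of $\Gamma_k$, their total is at most

$$\frac{2\zeta^2a}{\bar\Gamma^2}+\int_{\Gamma_k}^{\bar\Gamma}\frac{4\zeta^2a(\Gamma)}{\Gamma^3}\,d\Gamma\ \le\ Ca+\int_{\Gamma_k}^{\bar\Gamma}\frac{\zeta^2M(\zeta,\Gamma)}{\Gamma^3}\,d\Gamma\ \le\ Ca+\frac12\,g(\Gamma_k).$$

With $\kappa_k=-\eta_k+i\Gamma_k$, (19) now gives

$$n\gamma(\kappa_k)\le2\ell_A(k)+Ca\lesssim\ell_A(k).\tag{21}$$

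For $c_2$ small, Lemma 4 therefore applies at every $\kappa_k$.

Go through the intervals $[\eta_k-\Gamma_k,\eta_k+\Gamma_k]$ in order of decreasing length, and keep each one that is disjoint from those already kept. By (20) and disjointness, the projections that Lemma 4 assigns to the kept intervals have total rank $O(a)$.

For every $k$ satisfying (19), some kept index $j$ has $\Gamma_j\ge\Gamma_k$ and $|\eta_k-\eta_j|\le2\Gamma_j$. Then $|\eta_l+\kappa_k|\le3|\eta_l+\kappa_j|$ for all $l$, so $\gamma(\kappa_j)\le9\gamma(\kappa_k)$. By Lemma 4 and (21), the projection $\Pi_j$ of that window satisfies $\mathbb E\|\Pi_j^\perp z_k\|^2\lesssim\ell_A(k)$.

Let $\Pi$ project onto the sum of the ranges of the kept $\Pi_j$ and of the projection in Lemma 3. It is a spectral projection of rank $O(|A|)$, and it satisfies (3). ∎

## References

- Atanasov, A., J. A. Zavatone-Veth and C. Pehlevan (2024). Scaling and renormalization in high-dimensional regression. arXiv:2405.00592.
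- Bartlett, P. L., P. M. Long, G. Lugosi and A. Tsigler (2020). Benign overfitting in linear regression. *PNAS* 117.
- Bordelon, B., A. Atanasov and C. Pehlevan (2025). How feature learning can improve neural scaling laws. *ICLR*.
- Bordenave, C., D. Chafaï and D. García-Zelada (2022). Convergence of the spectral radius of a random matrix through its characteristic polynomial. *Probab. Theory Relat. Fields* 182.
- Cheng, C. (2026). Dimension-free spectral laws and the risk of spectral filters. arXiv:2611.21254.
- Cheng, C. and A. Montanari (2024). Dimension free ridge regression. *Ann. Statist.* 52.
- Defilippis, L., B. Loureiro and T. Misiakiewicz (2024). Dimension-free deterministic equivalents and scaling laws for random feature regression. arXiv:2405.15699.
- Dicker, L. H. (2016). Ridge regression and asymptotic minimax estimation over spheres of growing dimension. *Bernoulli* 22.
- Dong, M., L. Huang and M. Guillen (2026). Neural scaling laws and feature learning in quadratic neural networks. arXiv:2612.03672.
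- Donoho, D. L. and I. M. Johnstone (1994). Ideal spatial adaptation by wavelet shrinkage. *Biometrika* 81.
- Donoho, D. L., R. C. Liu and B. MacGibbon (1990). Minimax risk over hyperrectangles, and implications. *Ann. Statist.* 18.
- Lecoiu, R., D. Mukherjee and P. Sur (2026). Self-distillation is optimal among spectral shrinkage estimators. arXiv:2605.17778.
- Lu, T., G. J. Goodhill and H. Hu (2026). Optimal spectral shrinkage via Krylov approximation. arXiv:2611.02122.
- Marcus, A. W., D. A. Spielman and N. Srivastava (2015). Interlacing families II: Mixed characteristic polynomials and the Kadison–Singer problem. *Ann. of Math.* 182.
- Ng, A. Y. (2004). Feature selection, $L_1$ vs. $L_2$ regularization, and rotational invariance. *ICML*.
- Reiß, M. and M. Wahl (2020). Nonasymptotic upper bounds for the reconstruction error of PCA. *Ann. Statist.* 48.
- Silin, I. and J. Fan (2022). Canonical thresholding for nonsparse high-dimensional linear regression. *Ann. Statist.* 50.
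- Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.
- Wahl, M. (2022). Lower bounds for invariant statistical models with applications to principal component analysis. *Ann. Inst. H. Poincaré Probab. Statist.* 58.
- Warmuth, M. K., W. Kotłowski, M. Jones and E. Amid (2024). Noise misleads rotation invariant algorithms on sparse targets. arXiv:2403.02697.
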